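# On the Size of Accurate Relaxations for Signomial Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer approximation cuts for Signomial Programming (SP) rely on the convex envelope of a signomial term over a positive box. We study how large a relaxation must be to approximate this envelope within a factor $\kappa>1$. Let the term have $n$ variables, let $e^L$ be the ratio of its largest to its smallest value, and put $\Lambda=L/\operatorname{arcosh}\kappa$. We first construct, for every term, a relaxation with $O(n^3(1+\Lambda))$ linear and three-dimensional power cone constraints. For exponents in $(0,1]$, $O(n^2(1+\Lambda))$ linear inequalities suffice. We then prove that no bound $\operatorname{poly}(n)(1+\Lambda)^{1-c}$ with $c>0$ is possible, even for concave terms and with arbitrary convex constraints of bounded dimension. For concave terms on $[1,2]^n$ and relative error $\varepsilon$, the best exponent of $1/\varepsilon$ in a size bound polynomial in $n$ is therefore exactly $1/2$ for such formulations. Finally, without auxiliary variables, exponentially many cuts can be necessary for any fixed $\kappa$.

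**Keywords:** signomial programming, convex envelopes, extended formulations, outer approximation cuts

## 1. Introduction

Let $\alpha\in\mathbb R^n$ have nonzero entries, and let $\mathcal X=[\underline x,\bar x]\subseteq\mathbb R^n_{++}$ be a box with nonempty interior. We consider the signomial term $x^\alpha=\prod_{j\in[n]}x_j^{\alpha_j}$, where $[n]=\{1,\dots,n\}$. The best convex relaxation of the constraint $t\ge x^\alpha$ is the epigraph of the convex envelope,

$$\mathcal E:=\operatorname{conv}\{(x,t)\in\mathcal X\times\mathbb R:\ t\ge x^\alpha\}.$$

Xu, D'Ambrosio, Haddad Vanier and Liberti [1, 2] bring signomial sets to the form $u^\beta\le v^\gamma$ with both sides concave, and replace $u^\beta$ by its convex envelope. In [1], this envelope is bounded from below by supermodular inequalities. SCIP separates cuts from the same envelope [3]. We ask how accurate any improvement of these relaxations can be at a given size.

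**Definition 1.** *For $\kappa>1$, a convex set $\mathcal R\supseteq\mathcal E$ is a $\kappa$-relaxation of $\mathcal E$ if $(x,\kappa t)\in\mathcal E$ for all $(x,t)\in\mathcal R$.*

**Definition 2.** *A formulation of width $d$ and size $r\ge1$ represents a set as an affine image of*

$$\mathcal Q=\{z\in\mathcal A:\ G_l(z)\in\mathcal K_l\ \ \forall l\in[r]\}.$$

*Here $\mathcal A$ is a finite-dimensional affine space, the maps $G_l:\mathcal A\to\mathbb R^d$ are affine, and the sets $\mathcal K_l\subseteq\mathbb R^d$ are convex.*

Linear Programming (LP) formulations have width 1. Width 3 includes exponential cones and three-dimensional power cones. Coefficients may be real, and auxiliary variables and equations are not counted.

The answer depends on range and accuracy through a single parameter:

$$L:=\sum_{j\in[n]}|\alpha_j|\ln\frac{\bar x_j}{\underline x_j}=\ln\frac{\max_{\mathcal X}x^\alpha}{\min_{\mathcal X}x^\alpha},\qquad \Lambda:=\frac{L}{\operatorname{arcosh}\kappa}.$$

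For $\kappa=1+\varepsilon$ and $\varepsilon\to0$, we have $\Lambda\sim L/\sqrt{2\varepsilon}$.

Theorem 4 gives $\kappa$-relaxations of size $\operatorname{poly}(n)(1+\Lambda)$. They have width 3 in general and width 1 when $\alpha\in(0,1]^n$. Theorem 9 shows, without complexity assumptions, that the exponent of $\Lambda$ cannot be reduced at any fixed width. We do not determine the best polynomial factor in $n$, and the lower bound does not cover semidefinite constraints of unrestricted order.

For $\alpha\in(0,1]^n$, the vertices of the box give an exact LP of size $O(2^n)$. Explicit hulls are known for special products [4, 5], but linear optimization over $\mathcal E$ is NP-hard in general [6]. Rounding logarithms and using the knapsack dynamic program as an LP [7] gives size $O(n^2(1+L/\varepsilon))$. Theorem 4 replaces $1/\varepsilon$ by its square root.

Superpolynomial lower bounds are known for knapsack polytopes [8, 9] and for semidefinite formulations of the cut polytope with blocks of fixed order [10]. Parameterized lower bounds are known for independent sets of a given size [11]. To our knowledge, none of these determines the exponent of $\Lambda$. The closest sharp statement is a conditional bound on the running time for subset sum [12]. The quantity $L/\sqrt\varepsilon$ also occurs when counting the pieces of a univariate approximation [13]. In that setting auxiliary variables can save exponentially in $1/\varepsilon$, as they do for the second-order cone [14]. Theorem 9 excludes such a saving here.

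## 2. Flow Relaxations

We first treat a product of a discrete factor and two convex factors. Let $a\in\mathbb R^h_{++}$ with $h\le n$. Let $\chi$ and $\varphi$ be positive continuous convex functions on compact boxes $\mathcal X'$ and $\mathcal X''$, possibly of dimension zero. Define

$$g(x',w,x''):=\chi(x')\,e^{a\cdot w}\,\varphi(x'')\qquad\text{on }\mathcal X'\times\{0,1\}^h\times\mathcal X''.$$

Let $\mathcal E_g$ be the convex hull of the epigraph of $g$, and let $L=\ln(\max g/\min g)$.

The construction uses the identity $g=\min_{\tau>0}\frac12(\tau+g^2/\tau)$. The guess $\tau$ is made at the start of a random walk, and the walk accumulates the logarithm of $g^2/\tau$ with unbiased rounding. Because the guess precedes the rounding errors, these errors cause only a second-order loss, even when later decisions adapt to them.

Unbiased rounding to a grid is standard in stochastic control [15]. The symmetric treatment of the two ends was suggested by the two-sided regularization of subsolutions in [16].

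Choose $\delta>0$ so that $\omega:=\cosh\delta$ satisfies $\omega^{2n+1}=\kappa$. If a random variable $\xi$ has mean zero and $|\xi|\le\delta$, then

$$\mathbb E\,e^{\pm\xi}\le\omega,\tag{1}$$

because $e^{\pm\xi}\le\cosh\delta\pm(\xi/\delta)\sinh\delta$.

The function

$$z^*(x',w,x''):=\ln\chi(x')-a\cdot w-\ln\varphi(x'')$$

satisfies $\max z^*-\min z^*=L$. Let $I_0$ consist of the integers from $\lfloor\min z^*/\delta\rfloor$ to $\lceil\max z^*/\delta\rceil$. For $j\in[h]$, put $I_j:=I_{j-1}+\{0,\dots,\lceil2a_j/\delta\rceil\}$. Then

$$|I_j|\le3L/\delta+h+3.\tag{2}$$

The weights $\pi_j(s):=\max\{0,1-|s-2a_j/\delta|\}$, $s\in\mathbb Z$, form a probability distribution with mean $2a_j/\delta$.

Let $\mathcal K_\chi$ be the closure of the convex cone

$$\{\mu(1,x',t'):\ \mu\ge0,\ x'\in\mathcal X',\ t'\ge\chi(x')^2\},$$

and define $\mathcal K_\varphi$ in the same way. The points of these cones with $\mu=0$ are $(0,0,t')$ with $t'\ge0$.

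We use variables $\mu_{j,i}$ for $0\le j\le h$, $i\in I_j$, and $\nu_{j,i}$ for $j\in[h]$, $i\in I_{j-1}$. Variables outside these ranges are zero. Let $\mathcal R_g$ be the projection onto $(x',w,x'',t)$ of the system

$$\sum_i\mu_{0,i}=1,\qquad0\le\nu_{j,i}\le\mu_{j-1,i},\qquad w_j=\sum_i\nu_{j,i},\tag{3a}$$

$$\mu_{j,i}=\mu_{j-1,i}-\nu_{j,i}+\sum_s\pi_j(s)\,\nu_{j,i-s},\tag{3b}$$

$$(\mu_{0,i},x'_i,t'_i)\in\mathcal K_\chi\ \ (i\in I_0),\qquad x'=\sum_ix'_i,\tag{3c}$$

$$(\mu_{h,i},x''_i,t''_i)\in\mathcal K_\varphi\ \ (i\in I_h),\qquad x''=\sum_ix''_i,\tag{3d}$$

$$2\omega^{h+1}t\ \ge\ \sum_{i\in I_0}e^{-i\delta}t'_i+\sum_{i\in I_h}e^{i\delta}t''_i.\tag{3e}$$

**Proposition 3.** *The set $\mathcal R_g$ is a $\kappa$-relaxation of $\mathcal E_g$.*

*Proof.* The set $\mathcal R_g$ is convex. To see that it contains $\mathcal E_g$, fix $(x',w,x'')$ with $w$ binary. Let $Z_0$ be the unbiased random rounding of $z^*$ to the adjacent points of $\delta\mathbb Z$. Put $Z_j=Z_{j-1}+\delta S_jw_j$, where the $S_j\sim\pi_j$ are independent of each other and of $Z_0$. Set

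$$\mu_{j,i}=\Pr(Z_j=i\delta),\qquad\nu_{j,i}=w_j\mu_{j-1,i},$$

$$(x'_i,t'_i)=\mu_{0,i}\,(x',\chi(x')^2),\qquad(x''_i,t''_i)=\mu_{h,i}\,(x'',\varphi(x'')^2).$$

Then (3a)–(3d) hold. By (1), the right-hand side of (3e) is at most

$$\omega\chi(x')^2e^{-z^*}+\omega^{h+1}\varphi(x'')^2e^{z^*+2a\cdot w}=(\omega+\omega^{h+1})\,g(x',w,x'').$$

Hence (3e) holds for every $t\ge g(x',w,x'')$.

Conversely, take any solution of (3) and define a random walk as follows. Start at $Z_0=i\delta$ with probability $\mu_{0,i}$. Given $Z_{j-1}=i\delta$, set $W_j=1$ with probability $\nu_{j,i}/\mu_{j-1,i}$ and $W_j=0$ otherwise. Then draw a fresh $S_j\sim\pi_j$ and move to $Z_j=Z_{j-1}+\delta S_jW_j$. By (3b) and induction, $\Pr(Z_j=i\delta)=\mu_{j,i}$. Thus states of zero mass are never reached, and $\mathbb EW=w$.

Put $X'=x'_i/\mu_{0,i}$ when $Z_0=i\delta$, and $X''=x''_i/\mu_{h,i}$ when $Z_h=i\delta$. These random points lie in $\mathcal X'$ and $\mathcal X''$ and have means $x'$ and $x''$.

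Let $\xi_j=W_j(\delta S_j-2a_j)$ and $\xi=\sum_j\xi_j$, so that $Z_h-Z_0=2a\cdot W+\xi$. Conditionally on the history up to and including $W_j$, the variable $\xi_j$ has mean zero, and $|\xi_j|\le\delta$. Applying (1) successively gives

$$\mathbb E[e^{-\xi}\mid Z_0]\le\omega^h.$$

The arithmetic–geometric mean inequality gives, for every outcome,

$$g(X',W,X'')\le\tfrac12e^{-Z_0-\xi}\chi(X')^2+\tfrac12e^{Z_h}\varphi(X'')^2.$$

Since $X'$ is a function of $Z_0$, we conclude from (3c)–(3e) that

$$\mathbb E\,g(X',W,X'')\le\frac{\omega^h}{2}\sum_ie^{-i\delta}t'_i+\frac12\sum_ie^{i\delta}t''_i\le\omega^{2h+1}t\le\kappa t.$$

Therefore $(x',w,x'',\kappa t)\in\mathcal E_g$. ∎

We now return to $x^\alpha$. For $\alpha_j>0$, define

$$w_j:=\frac{x_j-\underline x_j}{\bar x_j-\underline x_j},\qquad a_j:=\alpha_j\ln\frac{\bar x_j}{\underline x_j}.\tag{4}$$

When $x_j$ is at one of its bounds, $x_j^{\alpha_j}=\underline x_j^{\alpha_j}e^{a_jw_j}$. If $\alpha\in(0,1]^n$, the term is concave in each coordinate, so the vertices of $\mathcal X$ generate $\mathcal E$. In the coordinates (4), and after dividing $t$ by $\underline x^\alpha$, we then have

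$$\mathcal E=\operatorname{conv}\{(w,t):\ w\in\{0,1\}^n,\ t\ge e^{a\cdot w}\}.\tag{5}$$

**Theorem 4.** *Let $\kappa>1$.*

*(i) If $\alpha\in(0,1]^n$, then $\mathcal E$ has a $\kappa$-relaxation with an LP formulation of size $O(n^2(1+\Lambda))$. For $\kappa=1+\varepsilon\le2$, the size is $O(n^2+n^{3/2}L/\sqrt\varepsilon)$.*

*(ii) For arbitrary $\alpha$, the set $\mathcal E$ has a $\kappa$-relaxation with a formulation consisting of $O(n^3(1+\Lambda))$ linear inequalities and three-dimensional power cone constraints.*

*Proof.* (i) Apply Proposition 3 to (5) with $\chi=\varphi=1$. System (3) is then linear, and by (2) it has size $O(n^2+nL/\delta)$. Since $\cosh((2n+1)\delta)\ge\omega^{2n+1}=\kappa$, we have $L/\delta\le(2n+1)\Lambda$. For $\kappa=1+\varepsilon\le2$ we also have

$$\varepsilon/2\le\ln\kappa\le(2n+1)\delta^2/2,$$

which gives the second bound.

(ii) Let $P=\{j:\alpha_j>1\}$. Given $x\in\mathcal X$, consider the polytope

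$$\Big\{y\in\mathcal X:\ y_j=x_j\ \ \forall j\notin P,\quad\sum_{j\in P}\alpha_j(y_j-x_j)/x_j=0\Big\}.$$

It contains $x$. By concavity of the logarithm, each of its points satisfies $y^\alpha\le x^\alpha$. At each of its vertices, at most one coordinate in $P$ lies strictly between its bounds. Coordinates with exponents in $(0,1]$ can then be moved to their bounds by concavity.

For $P\ne\emptyset$, it follows that $\mathcal E=\operatorname{conv}\bigcup_{j\in P}\mathcal E_j$. Here $\mathcal E_j$ is the convex hull of the epigraph points at which every coordinate with a positive exponent, except possibly $x_j$, is at a bound.

Under (4), $\mathcal E_j$ has the form $\mathcal E_g$ with the same $L$. The factor $\chi$ is a constant multiple of $x_j^{\alpha_j}$, and $\varphi=\prod_{i:\alpha_i<0}x_i^{\alpha_i}$. Both are convex. For $P=\emptyset$, the set $\mathcal E$ itself has this form, with $\chi$ constant.

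Apart from $O(n)$ linear bounds, $\mathcal K_\chi$ needs at most one power cone, and $\mathcal K_\varphi$ is given by

$$t''\prod_{i:\alpha_i<0}x_i^{2|\alpha_i|}\ \ge\ \mu^{\,1+2\sum_{i:\alpha_i<0}|\alpha_i|}.$$

This is a lower bound on a weighted geometric mean, and it splits into at most $n$ three-dimensional power cones. Thus each $\mathcal E_j$ has a $\kappa$-relaxation $\mathcal R_j$ of size $O(n^2(1+\Lambda))$. The set $\operatorname{conv}\bigcup_j\mathcal R_j$ is a $\kappa$-relaxation of $\mathcal E$.

To formulate it, we use the disjunctive construction of [17]. Homogenize the system of each $\mathcal R_j$ by its total mass $\sum_i\mu_{0,i}$, require the masses to sum to one, and add the resulting vectors $(x,t)$. A system of mass zero contributes only $(0,t)$ with $t\ge0$, which is a recession direction of every $\mathcal R_j$. The combined system therefore represents $\operatorname{conv}\bigcup_j\mathcal R_j$, using at most $n$ copies of (3). ∎

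## 3. Lower Bounds

In this section $\alpha\in(0,1]^n$, and we work with (5). We choose $a$ so that a level set of $e^{a\cdot w}$ encodes the cliques of a graph. We then show that a small formulation cannot derive all of a certain family of valid inequalities.

The first step is a form of the factorization argument of [18, 19]. We include a proof because Definition 2 imposes no regularity on the sets $\mathcal K_l$.

**Proposition 5.** *Let $\mathcal Q\neq\emptyset$ be as in Definition 2, and let $F$ be affine and nonnegative on $\mathcal Q$. There are affine functions $\psi_l:\mathbb R^d\to\mathbb R$, nonnegative on $G_l(\mathcal Q)$, such that $F=\sum_l\psi_l\circ G_l$ on $\mathcal Q$.*

*Proof.* Replacing $\mathcal K_l$ by $G_l(\mathcal Q)$ and $\mathcal A$ by $\operatorname{aff}\mathcal Q$ does not change $\mathcal Q$. Put $G=(G_1,\dots,G_r)$ and $\mathcal K=\prod_l\mathcal K_l$.

In the space $\operatorname{aff}\mathcal K\times\mathbb R$, the convex set $\mathcal K\times(-\infty,0)$ has nonempty interior. It is disjoint from the affine set $\{(G(z),F(z)):z\in\mathcal A\}$. By separation, some affine function $(y,\tau)\mapsto\psi(y)-\lambda\tau$ vanishes on this affine set, is nonnegative on $\mathcal K\times(-\infty,0)$, and is positive on the interior of the latter.

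Letting $\tau\to-\infty$ shows that $\lambda\ge0$. For $z\in\operatorname{ri}\mathcal Q$ we have $G_l(z)\in\operatorname{ri}\mathcal K_l$ for all $l$. If $\lambda=0$, then $\psi(G(z))$ would be both zero and positive. We may therefore take $\lambda=1$, so that $\psi\circ G=F$ on $\mathcal A$ and $\psi\ge0$ on $\mathcal K$.

Write $\psi(y)=\sum_l\psi_l(y_l)$. Since $\mathcal K$ is a product, the infima of the $\psi_l$ over the $\mathcal K_l$ are finite and have a nonnegative sum. Redistributing the constant terms makes each infimum nonnegative. ∎

Fix integers $k,q\ge2$. Consider the complete $k$-partite graph on $V=[k]\times[q]$, with parts $\{i\}\times[q]$. Let $\mathcal C$ be the family of its $N=q^k$ cliques of size $k$, viewed as vertex sets.

The next proposition concerns a shifted unique-disjointness matrix, as in [20, 21]. The use of sunflowers follows ideas from monotone circuits and lifting theorems [22, 23]. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the kernel. Removing the kernel leaves disjoint *petals*. We use three standard facts.

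- A family of more than $k!(p-1)^k$ sets of size $k$ contains a sunflower with $p$ members [24].
- Strict affine inequalities select at most $(N+1)^{d+1}$ subsets of $N$ points in $\mathbb R^d$ [25].
- A sum of independent Bernoulli variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Proposition 6.** *Let $0\le\eta\le1/(96k)$, and let $g_1,\dots,g_r:\mathcal C\to\mathbb R^d$. Suppose that for every $Y\subseteq V$ there are affine functions $\psi_{l,Y}$, nonnegative on $g_l(\mathcal C)$, with*

$$\sum_{l\in[r]}\psi_{l,Y}(g_l(C))=(|C\cap Y|-1)^2+\eta\qquad\forall C\in\mathcal C.\tag{6}$$

*Then*

$$r\ge\left(\frac{q}{768\,d\,k^3\ln q}\right)^k.\tag{7}$$

*Proof.* We may assume $r\le N$. Put $p=\lceil192dk^2\ln q\rceil$ and $\rho=k!(p-1)^k$.

Call $\mathcal H\subseteq\mathcal C$ a *threshold family* if $\mathcal H=\{C:\psi(g_l(C))>0\}$ for some $l$ and some affine $\psi$. Partition each threshold family, once and for all, into sunflowers with $p$ members and a remainder of at most $\rho$ sets. Altogether this fixes at most

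$$r(N+1)^{d+1}N\le N^{2d+4}\le N^{6d}$$

sunflowers.

Choose $Y$ by including each vertex independently with probability $1/k$. A petal has some size $s\in[k]$, so it meets $Y$ in exactly one vertex with probability

$$\frac sk\Big(1-\frac1k\Big)^{s-1}\ge\frac1{3k}.$$

These events are independent within a sunflower. Call a sunflower *bad* if fewer than $p/(6k)$ of them occur. This has probability at most $e^{-p/(24k)}\le N^{-8d}$. Hence some fixed sunflower is bad with probability at most $N^{-2d}\le1/16$.

Let $N_i(\mathcal H)$ count the members of $\mathcal H$ that meet $Y$ in exactly $i$ vertices. We have $N_0(\mathcal C)\le N$ and $\mathbb EN_0(\mathcal C)=(1-1/k)^kN\ge N/4$. So $N_0(\mathcal C)\ge N/8$ with probability at least $1/8$. We can therefore fix $Y$ such that $N_0(\mathcal C)\ge N/8$ and no fixed sunflower is bad.

Consider a fixed sunflower $\mathcal F$. If $Y$ meets its kernel, then $N_0(\mathcal F)=0$. Otherwise, $N_0(\mathcal F)\le p\le6kN_1(\mathcal F)$. Summing over the partition gives

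$$N_0(\mathcal H)\le6kN_1(\mathcal H)+\rho\tag{8}$$

for every threshold family $\mathcal H$.

Put $M_l(C)=\psi_{l,Y}(g_l(C))\ge0$. By (6), $M_l(C)\le1+\eta$ when $C\cap Y=\emptyset$. Apply (8) to $\{C:M_l(C)>\tau\}$ and integrate over $\tau\in[0,1+\eta]$:

$$\sum_{C\cap Y=\emptyset}M_l(C)\le6k\sum_{|C\cap Y|=1}M_l(C)+(1+\eta)\rho.$$

Summing over $l$ and using (6) yields

$$(1+\eta)N/8\le6k\eta N+r(1+\eta)\rho.$$

Since $6k\eta\le1/16$, we get $r\ge N/(16\rho)$. Finally, $\rho\le(192dk^3\ln q)^k$ and $16\le4^k$. ∎

We next encode the cliques by one equation. To obtain the sharp exponent, its coefficients must be only slightly larger than the number $q^k$ of cliques. As in the reductions of [12, 26], strict convexity is used to test whether several labels agree. Here the equation stores only the sums of the labels, and the sums of their squares go into the valid inequalities.

Let $n\ge k^2q^2$. Index coordinates of $w\in\mathbb R^n$ by the vertices and edges of the graph, and call the remaining coordinates dummies. For $C\in\mathcal C$, let $w^C$ be the incidence vector of its vertices and edges. Put $b:=k^7q$.

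**Proposition 7.** *There are $m\in\mathbb Z^n$ with $b^k\le m_j<2b^k$, an integer $T$, and affine functions $H_Y$ for $Y\subseteq V$, such that*

$$m\cdot w^C=T,\qquad H_Y(w^C)=(|C\cap Y|-1)^2\qquad\forall C\in\mathcal C,\tag{9}$$

$$H_Y(w)+k^3q^3\,|m\cdot w-T|\ge0\qquad\forall w\in\{0,1\}^n.\tag{10}$$

*Proof.* Let $|w|=\sum_jw_j$, and let $\deg_{i,c}(w)$ be the sum of $w_e$ over the edges $e$ at the vertex $(i,c)$. For $i\in[k]$, define the linear forms

$$A_i=\sum_{c\in[q]}w_{(i,c)},\qquad B_i=\sum_{c\in[q]}\deg_{i,c},\qquad J_i=\sum_{c\in[q]}\big(c\deg_{i,c}+(k-1)(q-c)w_{(i,c)}\big).$$

Their coefficients are nonnegative integers. Define $m$ by

$$m\cdot w=b^k|w|+\sum_{i\in[k]}b^{i-1}\big(A_i+k^2B_i+k^4J_i\big).\tag{11}$$

Put $K=k(k+1)/2<k^2$. For binary $w$ with $|w|\le K$, we have $A_i,B_i<k^2$ and $J_i<k^3q$. So (11) is a mixed-radix expansion without carries, and the sum over $i$ is below $b^k$. Applied to unit vectors, this gives $b^k\le m_j<2b^k$.

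Every $w^C$ satisfies

$$|w|=K,\qquad A_i=1,\qquad B_i=k-1,\qquad J_i=(k-1)q\qquad\forall i\in[k].\tag{12}$$

Let $T<(K+1)b^k$ be the common value of $m\cdot w^C$. A binary solution of $m\cdot w=T$ has $|w|\le K$, and hence satisfies (12) by uniqueness of digits.

Now put

$$s_Y(w)=1-\sum_{v\in Y}w_v+2\sum_{e\subseteq Y}w_e,\qquad D(w)=\sum_{i,c}c^2\big(\deg_{i,c}(w)-(k-1)w_{(i,c)}\big),$$

and $H_Y=s_Y+kD$. We have $s_Y(w^C)=(|C\cap Y|-1)^2$ and $D(w^C)=0$, which proves (9).

For (10), first let $w$ be binary with $m\cdot w=T$. By (12), $w$ selects one vertex $(i,c_i)$ in each part, and

$$\sum_c\deg_{i,c}=k-1,\qquad\sum_cc\deg_{i,c}=(k-1)c_i.$$

It follows that $D(w)=\sum_{i,c}(c-c_i)^2\deg_{i,c}(w)$, a nonnegative integer.

If $D(w)=0$, all selected edges join selected vertices, and each selected vertex has degree $k-1$. Since $|w|=K$, no dummy is selected. Thus $w=w^C$ for a clique $C$, and $H_Y(w)\ge0$. If $D(w)\ge1$, then $H_Y(w)\ge(1-k)+k>0$.

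For any other binary $w$, we have $|m\cdot w-T|\ge1$ and

$$H_Y(w)\ge-kq-k^2(k-1)q^3\ge-k^3q^3.$$

This proves (10). ∎

The curvature of the exponential now pays for the absolute value in (10).

**Proposition 8.** *Let $n\ge k^2q^2$ and $a=Lm/\|m\|_1$. If $\Lambda\ge20n^2b^k$, then every formulation of width $d$ of a $\kappa$-relaxation of (5) has a size $r$ satisfying (7).*

*Proof.* Put $\Delta=L/\|m\|_1$ and $\theta=\operatorname{arcosh}\kappa$. The convex function $z\mapsto e^{\Delta z}-1-z\sinh\Delta$ vanishes at $0$ and equals $\cosh\Delta-1$ at $\pm1$. Hence

$$e^{\Delta z}-1-z\sinh\Delta\ge(\cosh\Delta-1)|z|\qquad\forall z\in\mathbb Z.$$

Together with (10), this shows that the affine function

$$F_Y(w,t):=H_Y(w)+\frac{k^3q^3}{\cosh\Delta-1}\Big(e^{-\Delta T}t-1-(m\cdot w-T)\sinh\Delta\Big)$$

is nonnegative whenever $w$ is binary and $t\ge e^{a\cdot w}$. It is therefore nonnegative on $\mathcal E$.

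Let $\mathcal R$ be a $\kappa$-relaxation. Then $F_Y(w,\kappa t)\ge0$ on $\mathcal R$. Moreover, $\mathcal R$ contains the points $(w^C,e^{\Delta T})$, and (9) gives

$$F_Y(w^C,\kappa e^{\Delta T})=(|C\cap Y|-1)^2+\eta,\qquad\eta:=k^3q^3\,\frac{\cosh\theta-1}{\cosh\Delta-1}.$$

We have $\Delta/\theta=\Lambda/\|m\|_1\ge10n$. Since $(\cosh s-1)/s^2$ increases for $s>0$,

$$\eta\le\frac{k^3q^3}{100n^2}\le\frac1{96k}.$$

Given a formulation of $\mathcal R$, choose a preimage $z^C\in\mathcal Q$ of each $(w^C,e^{\Delta T})$ and set $g_l(C)=G_l(z^C)$. Proposition 5, applied to the pullback of $(w,t)\mapsto F_Y(w,\kappa t)$, gives (6). Proposition 6 then gives (7). ∎

**Theorem 9.** *Let $n\ge2$, $d\ge1$, $L>0$ and $\kappa>1$, with $\Lambda\ge16$. There is $a\in\mathbb R^n_{++}$ with $\|a\|_1=L$ and $a/L$ rational that has the following property. For every $\alpha\in(0,1]^n$ and every box giving this vector $a$ in (4), each formulation of width $d$ of a $\kappa$-relaxation of $\mathcal E$ has size*

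$$r\ \ge\ n^{-4}\,\Lambda^{\,1-36\ln(d\ln\Lambda)/\ln n}.$$

*Proof.* Put $\lambda=\ln\Lambda>e$. If $n\le(d\lambda)^{36}$ or $\Lambda\le n^4$, the claimed bound is at most 1, and we may take $a_j=L/n$. Assume that neither holds, and put

$$q=\lfloor\sqrt n/\lambda\rfloor,\qquad\Gamma=\lambda^7q.$$

Then $q\ge2$ and $\sqrt n\le\Gamma\le n^{2/3}$.

Let $k$ be the largest integer with $20n^2\Gamma^k\le\Lambda$. Since $20n^2\Gamma^2\le n^4<\Lambda$, we have $k\ge2$. Also,

$$k\le\frac{2\lambda}{\ln n}\le\lambda,\qquad\Gamma^k>\frac{\Lambda}{20n^2\Gamma}\ge\frac{\Lambda}{n^4}.$$

Thus $k^2q^2\le n$ and $b=k^7q\le\Gamma$, so Proposition 8 applies.

From $768\le\lambda^7$, $k\le\lambda$ and $\ln q\le\lambda$, we get $768dk^3\ln q\le d\lambda^{11}$. Hence (7) gives

$$r\ge\Gamma^k(d\lambda)^{-18k}\ge n^{-4}\Lambda\exp\!\Big(-\frac{36\lambda\ln(d\lambda)}{\ln n}\Big).\qquad∎$$

The hard instances include the concave term with the rational exponents $\alpha=a/L$ on the cube $[1,e^L]^n$. This term satisfies the normalization $\|\alpha\|_1=1$ of [1]. They also include the product $x_1\cdots x_n$ on the box $\prod_j[1,e^{a_j}]$.

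**Corollary 10.** *Fix $d\ge1$ and $c\in(0,1)$. For all $L$ and $\kappa$ with $\Lambda$ sufficiently large, there is a concave term on $[1,e^L]^n$, with $\|\alpha\|_1=1$ and $n=\lceil(d\ln\Lambda)^{72/c}\rceil$, whose $\kappa$-relaxations all need size at least $\Lambda^{1-c}$ at width $d$.*

*In particular, for concave terms on $[1,2]^n$ and $0<\varepsilon\le1$, a size bound $\operatorname{poly}(n)\,\varepsilon^{-\sigma}$ for $(1+\varepsilon)$-relaxations of width $d$ holds if and only if $\sigma\ge1/2$.*

*Proof.* Theorem 9 gives $r\ge n^{-4}\Lambda^{1-c/2}$. As $n$ is polylogarithmic in $\Lambda$, this is at least $\Lambda^{1-c}$ for large $\Lambda$.

Concave terms on $[1,2]^n$ have $\alpha>0$ and $\|\alpha\|_1\le1$, so $L\le\ln2$. Theorem 4(i) then gives $\sigma=1/2$. For the converse, take $L=\ln2$, so that $\Lambda=\Theta(\varepsilon^{-1/2})$. Given $\sigma<1/2$, choose $c$ with $(1-c)/2>\sigma$ and let $\varepsilon\to0$. ∎

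## 4. Outer Approximation Cuts

For $\alpha\in(0,1]^n$, Theorem 4(i) also gives a separation procedure. Suppose that $(\tilde x,\kappa\tilde t)\notin\mathcal E$. Then the linear system (3) is infeasible at $(\tilde x,\tilde t)$. A Farkas certificate yields a linear inequality in $(x,t)$ that is valid for $\mathcal E$ and cuts off this point.

The auxiliary variables are essential to the size bound. For fixed $L$ and $\kappa$, system (3) has size $O(n^2)$. The next example shows that a family of cuts in the original variables, whether supermodular or not, may need exponential size to reach the same accuracy.

**Proposition 11.** *Let $h\ge2$ be even, and consider the concave term $x_0^{1/2}\prod_{j\in[h]}x_j^{1/(2h)}$ on $[1,e^L]^{h+1}$. If*

$$1<\kappa<\frac{\cosh(L/4)}{\cosh(3L/16)},$$

*then every system of linear inequalities in $(x,t)$ that defines a $\kappa$-relaxation has at least $e^{h/16}$ inequalities. For any fixed $\kappa>1$, the condition holds when $L$ is large enough.*

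*Proof.* In (5), we have $a_0=L/2$ and $a_j=L/(2h)$ for $j\in[h]$. Split $[h]$ into $h/2$ pairs, and consider the sets $S$ that contain one element of each pair. For a given $S$, Hoeffding's inequality shows that at most a fraction $e^{-h/16}$ of these sets $S'$ have $|S\setminus S'|<h/8$. We can therefore greedily select at least $e^{h/16}$ sets with $|S\setminus S'|\ge h/8$ for all distinct $S,S'$.

Put $w^S=(\frac12,\mathbf 1_S)$ and $t_0=e^{L/2}\cosh(3L/16)$. The point $w^S$ is the midpoint of an edge of the cube, so the envelope there equals $e^{L/2}\cosh(L/4)>\kappa t_0$. Every $\kappa$-relaxation must therefore exclude $(w^S,t_0)$.

For distinct selected sets, let $\sigma=|S\setminus S'|/h\in[\frac18,\frac12]$. The midpoint of $w^S$ and $w^{S'}$ is also the midpoint of the vertices $(0,\mathbf 1_{S\cup S'})$ and $(1,\mathbf 1_{S\cap S'})$. The envelope at this midpoint is thus at most

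$$e^{L/2}\cosh(L/4-\sigma L/2)\le t_0.$$

Hence no linear inequality valid for $\mathcal E$ cuts off both $(w^S,t_0)$ and $(w^{S'},t_0)$. Each selected set needs its own inequality. ∎
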